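# The Cost of Feasible Primal Bounds for Tightened Relaxations of MRF Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the duality-gap stopping criterion of Schmidt et al. [1] extends from the local polytope to relaxations whose factors must agree on groups of up to $s\ge2$ variables. The criterion requires turning an almost consistent iterate into a feasible point. For $s=1$, the resulting increase of the normalized energy is known to be at most a constant times the largest constraint violation, if the factor order is bounded. For fixed $s\ge 2$ and fixed maximal factor order $k>s$, we show that the best possible ratio is $\Theta(K^{s-1})$ for models with $K$ states and unrestricted degree. It is $\Theta(d)$ for models of degree $d$ with an unrestricted number of states. For $s=2$, which includes triplet relaxations, it equals $\min\{d,K\}$ up to a factor $O(\log K)$. The lower bounds apply to every method of restoring feasibility, and they also force large dual variables. The upper bounds are attained by explicit formulas.

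**Keywords:** MAP inference, LP relaxation, Sherali–Adams hierarchy, duality gap, error bound, non-signaling correlations.

## 1 Introduction

### 1.1 Overview

We consider Markov random fields (MRF) on a hypergraph $\mathcal G=(\mathcal V,\mathcal F)$. Each variable has the state set $\mathcal X=\{1,\dots,K\}$, $K\ge2$, and belongs to at most $d$ factors. Each factor $b\in\mathcal F$ contains at most $k$ variables. The energy to be minimized and its scale are

$$E(x;\theta)=\sum_{b\in\mathcal F}\theta_b(x_b),\qquad \|\theta\|=\sum_{b\in\mathcal F}\|\theta_b\|_\infty. \tag{1}$$

First-order solvers for linear programming (LP) relaxations of (1) produce factor marginals that agree only approximately. The energy of such an iterate need not bound the LP optimum from above, so it has to be repaired before a duality gap can be evaluated. We ask how much energy the best possible repair must give up.

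### 1.2 Related Work and Motivation

Schmidt et al. [1] apply the first-order primal-dual (FPD) algorithm [2] to the local polytope, where factors are coupled through single variables. Their Theorem 2 obtains a feasible point for factors of any order by fixing the unary marginals and optimizing each factor separately. The loss is proportional to the constraint violation, with a constant independent of $K$ and $d$; see [6, 7] and [8, Lemma 10].

Tighter relaxations [4, 5] couple factors through pairs or larger groups of variables, and [3, Remark 3.1.3] suggests treating them in the same way. However, prescribed pair marginals need not have a joint extension: three bits cannot be pairwise different. One must therefore change the shared marginals, and the question is by how much.

Upper bounds are available from several sources. Raghavendra and Steurer [11] correct the marginals and then mix in the uniform distribution. In our norms this argument loses a factor of order $K^s$. The same question arises for non-signaling correlations of $k$ players, where $s=k-1$. There, [9, 10] use general LP sensitivity bounds, and [12] obtains a loss $2^{O(k)}$ for binary outputs. Holden and Kalai [14, Th. 4.2] avoid any dependence on the alphabets, but retain only a small constant fraction of the objective value.

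Lancien and Winter [8] asked whether a loss depending only on the number of players is possible. Qualitative obstructions are provided by the anticorrelation game [8, 10] and by the failure of parallel repetition [13]. We are not aware of an earlier lower bound polynomial in $K$ for points that satisfy every constraint almost exactly.

### 1.3 Contribution

Our results concern the two parameters that govern the step size in [1], namely the number of states and the degree.

- For the complete Sherali–Adams relaxation on sets of $s+1$ variables, we prove a loss of $\Omega(K^{s-1}/(s\log s)^2)$ for all $K,s\ge2$. These examples have exponentially many variables.
- For fixed $s\ge2$, we give examples of size polynomial in $K$ with loss $\Omega(K^{s-1}/\log K)$. For triplets, their loss is also linear in the degree.
- For fixed $k$, we restore feasibility with loss $O(\min\{d,K^{s-1}\})$. This saves a factor $K$ over uniform mixing, and on grids with bounded clusters it removes the dependence on $K$.

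## 2 Methods

### 2.1 Tightened LP Relaxations

Let $\mathcal A$ consist of all nonempty sets of at most $s$ variables that lie in a common factor. A *point* is a family $\mu=(\mu_a)_{a\in\mathcal A\cup\mathcal F}$ of probability vectors on the sets $\mathcal X^a$. Any iterate becomes a point after its blocks are projected onto their simplices. We write $L_{ab}$ for marginalization from $b$ to a subset $a$. The *residual* of a point is

$$\rho(\mu)=\max_{a\in\mathcal A,\ b\in\mathcal F,\ a\subseteq b}\|L_{ab}\mu_b-\mu_a\|_1 . \tag{2}$$

A point is *feasible* if $\rho(\mu)=0$. With $\langle\theta,\mu\rangle=\sum_{b\in\mathcal F}\langle\theta_b,\mu_b\rangle$, the relaxation reads

$$P(\theta)=\min\{\langle\theta,\mu\rangle:\ \rho(\mu)=0\}. \tag{3}$$

The choice $s=1$ gives the LP of [1].

We define the *cost of feasibility* $\kappa$ as the smallest nonnegative number such that

$$P(\theta)\le\langle\theta,\mu\rangle+\kappa\,\|\theta\|\,\rho(\mu)\qquad\text{for all }\theta\text{ and all points }\mu. \tag{4}$$

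A lower bound on $\kappa$ thus applies even to a repair that solves (3) exactly. We denote by $\kappa_{s,k}(d,K)$ the supremum of $\kappa$ over hypergraphs of order at most $k$ and degree at most $d$.

The same constant controls the dual problem. For multipliers $\nu=(\nu_{ab})$, indexed as in (2), put

$$U(\nu)=\min_\mu\Big\{\langle\theta,\mu\rangle+\sum_{a\subseteq b}\langle\nu_{ab},L_{ab}\mu_b-\mu_a\rangle\Big\},\qquad \|\nu\|=\sum_{a\subseteq b}\|\nu_{ab}\|_\infty,$$

where $\mu$ ranges over all points. The following fact is standard.

**Proposition 1** *For every $r\ge0$,*

$$\max_{\|\nu\|\le r}U(\nu)=\min_\mu\{\langle\theta,\mu\rangle+r\rho(\mu)\}. \tag{5}$$

*Hence $\kappa$ is the smallest number such that every $\theta$ has an optimal dual solution with $\|\nu\|\le\kappa\|\theta\|$.*

Indeed, the norm on $\nu$ is dual to the norm in (2), so (5) is the minimax theorem. Both sides of (5) are at most $P(\theta)$, and (4) says that they equal $P(\theta)$ at $r=\kappa\|\theta\|$.

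### 2.2 Lower Bounds

Our first bound holds when every set of at most $s+1$ variables is a factor.

**Theorem 1** *Let $K,s\ge2$, $N=\lfloor K/2\rfloor K^{s-2}$ and $R=\lceil14\ln(15s)\rceil$. Let $|\mathcal V|=4^N+s-2$, and let $\mathcal F$ consist of all nonempty sets of at most $s+1$ variables. There are potentials with $\|\theta\|=1$ and a point $\mu$ such that*

$$\rho(\mu)\le\frac{s^2R^2}{2N},\qquad\langle\theta,\mu\rangle=\frac16,\qquad P(\theta)\ge\frac14. \tag{6}$$

*In particular, $\kappa\ge K^{s-1}/(18s^2R^2)$.*

A second construction is much smaller and also captures the role of the degree.

**Theorem 2** *Let $s,n\ge2$ and $m=\lceil256\ln n\rceil$, and assume $n^2\le\lfloor K/(2m)\rfloor K^{s-2}$. There are a model with $6n+s-2$ variables and $4n^3$ factors of order $s+1$, potentials with $\|\theta\|=1$, and a point $\mu$ such that*

$$\rho(\mu)\le\frac{4}{5n^2},\qquad\langle\theta,\mu\rangle=\frac1{10},\qquad P(\theta)\ge\frac16. \tag{7}$$

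*In particular, $\kappa\ge n^2/12$. For $s=2$ the model has degree $d=3n^2$, so that $\kappa\ge d/36$.*

The models are described in Section 3 and analyzed in the appendix. For fixed $s$ and large $K$, Theorem 2 permits $n^2=\Theta(K^{s-1}/\log K)$.

**Remark 1** *The examples also slow down the dual bound. Multiply the potentials of Theorem 2 by $3n^3$, so that each takes values in $[0,1]$. By (5) and (7), $U(\nu)\ge\frac45P(\theta)$ then requires $\|\nu\|\ge n^5/8$. Consider the FPD variant that projects every primal block onto its simplex, starts at $\nu=0$ and has dual step size $\tau$. There are at most $2^{s+3}n^3$ blocks $\nu_{ab}$, and each entry changes by at most $\tau$ per iteration. Reaching 80% of the optimum therefore takes at least $n^2/(2^{s+6}\tau)$ iterations.*

### 2.3 Constructing Feasible Primal Points

We repair a point $\mu$ in three steps. In the first two, $b$ is a factor and $a,c$ range over its subsets of size at most $s$. The empty set is included, with $\mu_\emptyset=1$.

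*Trimming.* As in rounding for optimal transport [7], we remove excess mass:

$$z_b(x)=\mu_b(x)\,\min_{a}\min\Big\{1,\frac{\mu_a(x_a)}{(L_{ab}\mu_b)(x_a)}\Big\}, \tag{8}$$

with $z_b(x)=0$ if $\mu_b(x)=0$. The deficits $\delta_c=\mu_c-L_{cb}z_b$ are nonnegative.

*Signed completion.* Let $e$ be the unit mass on state $1$, and put

$$\sigma_b=z_b+\sum_a g_a\otimes e^{\otimes(b\setminus a)},\qquad g_a=\sum_{c\supseteq a}(-1)^{|c\setminus a|}L_{ac}\delta_c. \tag{9}$$

The vectors $\sigma_b$ are exactly consistent but may have negative entries. Signed intermediate solutions are also used in [11, 12]. The advantage of (8)–(9) is that all terms with $|a|=s$ are nonnegative.

*Removing negative entries.* We give two variants. The *mixing* variant uses $\pi=\frac12e+\frac1{2K}\mathbb 1$ and sets

$$\mu_b'=\frac{\sigma_b+\lambda\pi^{\otimes b}}{1+\lambda},\qquad\lambda=\tfrac12\,12^kK^{s-1}\rho(\mu). \tag{10}$$

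The *resampling* variant visits each factor $b$ once, in any order, much as [17] corrects one biased parity at a time. Let $\gamma=\max\{-\sigma_b,0\}$ be the current negative part. For every factor $b'$ meeting $b$, including $b$ itself, we update

$$\sigma_{b'}\leftarrow\frac{\sigma_{b'}+(L_{b\cap b',\,b}\,\gamma)\otimes(L_{b'\setminus b,\,b'}\,\sigma_{b'})}{1+\|\gamma\|_1}. \tag{11}$$

The final vectors are the $\mu_b'$. In both variants, the blocks $\mu'_a$, $a\in\mathcal A$, are obtained by marginalization.

**Theorem 3** *For every $s\ge1$ and every point $\mu$, both variants return a feasible point $\mu'$, and*

$$\max_{b\in\mathcal F}\|\mu_b'-\mu_b\|_1\le\begin{cases}2\cdot12^k\,K^{s-1}\rho(\mu)&\text{for mixing},\\ 6^k(1+kd)\,\rho(\mu)&\text{for resampling}.\end{cases} \tag{12}$$

*Resampling moreover satisfies*

$$\sum_{b\in\mathcal F}\|\mu_b'-\mu_b\|_1\le3^k(1+kd)\sum_{a\subseteq b}\|L_{ab}\mu_b-\mu_a\|_1. \tag{13}$$

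The proof is deferred to the appendix. If a sequence of points converges to an optimum of (3), the repaired points give valid upper bounds converging to $P(\theta)$. This extends Theorem 2 of [1] to every $s$.

Since $P(\theta)\le\langle\theta,\mu\rangle+\|\theta\|\max_b\|\mu'_b-\mu_b\|_1$, the three theorems combine as follows.

**Corollary 1** *Fix $s\ge2$ and $k\ge s+1$. Then, as $K\to\infty$ and $d\to\infty$ respectively,*

$$\sup_d\kappa_{s,k}(d,K)=\Theta(K^{s-1}),\qquad\sup_K\kappa_{s,k}(d,K)=\Theta(d).$$

*For $s=2$, and $d,K$ above an absolute constant,*

$$\Omega\big(\min\{d,K/\log K\}\big)\le\kappa_{2,k}(d,K)\le O\big(\min\{d,K\}\big).$$

For the lower bounds involving $d$, take the triplet model of Theorem 2 with the largest $n$ satisfying $3n^2\le d$ and $2mn^2\le K$. Distinct factors of this model share at most two variables, so it serves unchanged for every larger $s$.

**Remark 2** *Non-signaling correlations of $k\ge3$ players are the feasible points for $s=k-1$ on complete $k$-partite hypergraphs. The variables are pairs of a player and a question. Theorem 1 transfers to this setting, as shown in the appendix. For $K$ answers and unrestricted question sets, the optimal constant in (4) is therefore $\Theta_k(K^{k-2})$. In particular, no constant depending only on $k$, as asked for in [8], exists even when signaling is uniformly small over all questions.*

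## 3 Worst-Case Instances

**Common scheme.** Both models superimpose many sign problems, which we call *patterns*. Every pattern contains frustrated cycles throughout the model, but each factor encounters a contradiction in only a few patterns. An almost feasible point can ignore these few. A feasible point must satisfy the cycle inequalities [16] of all patterns.

There is a *core* $C$ of $s-2$ variables, which is empty for $s=2$. Every state of a non-core variable is assigned a *digit* in $\{1,\dots,q\}$ and a *payload*. All combinations occur, and we fix one representative state for each.

We also fix a surjection from $\{1,\dots,q\}\times\mathcal X^C$ onto the set of patterns. A non-core variable $v$ *reads* the pattern $I_v$ determined by its digit and by $x_C$. To *draw a pattern* means to choose a pattern uniformly, and to set the core and all digits according to one fixed preimage of it.

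A *test* on non-core variables $u,v$ is given by $\pm1$-valued functions $f_i$ and $f_i'$ of their respective payloads, one pair for each pattern $i$. It passes if $I_u=I_v=i$ for some $i$ and $f_i=f_i'$. A test depends only on the $s$ variables $C\cup\{u,v\}$, and

$$\sum_i\big|f_i\,\mathbf 1[I_u=i]-f_i'\,\mathbf 1[I_v=i]\big|=2\cdot\mathbf 1[\text{the test fails}]. \tag{14}$$

**Hypercube model.** For Theorem 1, let $q=\lfloor K/2\rfloor$ and let the patterns be the elements of $\mathbb Z_N$. The non-core variables are the vertices $(\alpha,\beta)$ of the cube $Q=\{0,1\}^{\mathbb Z_N}\times\{0,1\}^{\mathbb Z_N}$. Its edge set $\mathcal E$ has $N|Q|$ elements. The payload of $v$ is a sign $\xi_v$.

In pattern $i$, an edge $uv$ has the sign

$$\omega_i(uv)=\begin{cases}+1&\text{if it flips a coordinate of }\alpha,\\(-1)^{\alpha_{l+i}}&\text{if it flips }\beta_l.\end{cases} \tag{15}$$

The product of the signs around a square is $-1$ exactly when its directions are $\alpha_{l+i}$ and $\beta_l$ for some $l$. We call such squares *frustrated*. For each pattern, they partition $\mathcal E$, and every vertex lies in $N$ of them.

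The test of the edge $uv$ is $\xi_u=\omega_i(uv)\xi_v$. The potential on $C\cup\{u,v\}$ equals $1/|\mathcal E|$ if this test fails and $0$ otherwise. All other potentials vanish.

**Polynomial-size model.** For Theorem 2, choose vectors $\chi_h\in\{\pm1\}^m$, $h\in\mathbb Z_n$, with

$$|\langle\chi_h,\chi_{h'}\rangle|\le m/8\qquad(h\ne h'). \tag{16}$$

They exist because, by Hoeffding's inequality, random vectors violate (16) with probability at most $n(n-1)e^{-m/128}<1$. A *seed* is a pair $y=(l,\zeta)\in\{1,\dots,m\}\times\{\pm1\}$, and we write $\chi_h(y)=\zeta\chi_h(l)$. Let $q=\lfloor K/(2m)\rfloor$.

The non-core variables form six groups $V_j,W_j$, $j\in\mathbb Z_3$, each a copy of $\mathbb Z_n$. Variables in $V_j$ carry a sign $\xi_v$, and variables in $W_j$ carry a seed $y_w$. The $n^2$ patterns are the triples $i=(i_0,i_1,i_2)\in\mathbb Z_n^3$ with $i_0=0$. In pattern $i$, the variable $v\in V_j$ has the *name* $h_i(v)=v+i_j$.

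There are $n^3$ *central* factors $C\cup\{v_0,v_1,v_2\}$ with $v_j\in V_j$, all with zero potential. There are also $3n^3$ *side* factors $C\cup\{u,v,w\}$ with $u\in V_j$, $v\in V_{j+1}$ and $w\in W_j$. A side factor charges $1/(6n^3)$ for each failure among the two tests

$$\xi_u=\chi_{h_i(u)}(y_w),\qquad\xi_v=-\chi_{h_i(v)}(y_w). \tag{17}$$

There are $6n^2$ distinct tests, and each occurs in $n$ side factors.

In both models $\|\theta\|=1$, and the energy of a feasible point is the average failure probability of the tests.

## 4 Conclusion

The stopping criterion of [1] extends to tightened relaxations, but the cost of its primal bound then depends on the model. For fixed factor order, it remains bounded if either the degree or the number of states is bounded. If both grow, every repair loses a polynomial factor in the worst case, and optimal dual variables grow by the same factor.

For triplet relaxations, the joint dependence on $d$ and $K$ is determined up to a logarithm. For $s\ge3$, our bounds match in each parameter separately, and the joint dependence remains open. We have not optimized the dependence on $k$.

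## References

1. Schmidt, S., Savchynskyy, B., Kappes, J.H., Schnörr, C.: Evaluation of a first-order primal-dual algorithm for MRF energy minimization. In: EMMCVPR. (2011)
2. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40** (2011) 120–145
3. Savchynskyy, B., Schmidt, S.: Getting feasible variable estimates from infeasible ones: MRF local polytope study. arXiv:1210.4081 (2012)
4. Sontag, D., Meltzer, T., Globerson, A., Jaakkola, T., Weiss, Y.: Tightening LP relaxations for MAP using message passing. In: UAI. (2008)
5. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3** (1990) 411–430
6. Holenstein, T.: Parallel repetition: Simplifications and the no-signaling case. Theory of Computing **5** (2009) 141–172
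7. Altschuler, J., Weed, J., Rigollet, P.: Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In: NIPS. (2017)
8. Lancien, C., Winter, A.: Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. arXiv:1506.07002 (2015)
9. Buhrman, H., Fehr, S., Schaffner, C.: On the parallel repetition of multi-player games: The no-signaling case. arXiv:1312.7455 (2013)
10. Arnon-Friedman, R., Renner, R., Vidick, T.: Non-signalling parallel repetition using de Finetti reductions. arXiv:1411.1582 (2014)
11. Raghavendra, P., Steurer, D.: How to round any CSP. In: FOCS. (2009)
12. Chiesa, A., Manohar, P., Shinkar, I.: Testing linearity against non-signaling strategies. In: CCC. (2018)
13. Holmgren, J., Yang, L.: The parallel repetition of non-signaling games: Counterexamples and dichotomy. In: STOC. (2019)
14. Holden, D., Kalai, Y.: Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE. arXiv:1910.02590 (2019)
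15. Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. In: STOC. (2009)
16. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. **36** (1986) 157–173
17. Alon, N., Goldreich, O., Mansour, Y.: Almost $k$-wise independence versus $k$-wise independence. Inf. Process. Lett. **88** (2003) 107–110

## 5 Appendix

At a feasible point, a function of at most $s$ variables has the same expectation in every factor containing those variables. We denote this expectation by $\mathbb E$.

**Proof of Theorem 1.** *Energy of feasible points.* Put $\varphi_v^i=\xi_v\mathbf 1[I_v=i]$, and let $\Delta_{uv}^i=|\varphi_u^i-\omega_i(uv)\varphi_v^i|$ for $uv\in\mathcal E$.

Fix a pattern $i$ and a frustrated square $u,v,u',v'$, where $u,u'$ are its vertices of even Hamming weight. Let $\omega=\omega_i(uv)\omega_i(vu')$. The other path from $u$ to $u'$ has sign product $-\omega$. Thus, pointwise,

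$$\begin{aligned}
|\varphi_u^i-\omega\varphi_{u'}^i|&\le\Delta_{uv}^i+\Delta_{vu'}^i,\\
|\varphi_u^i+\omega\varphi_{u'}^i|&\le\Delta_{uv'}^i+\Delta_{v'u'}^i,\\
|\varphi_u^i|+|\varphi_{u'}^i|&\le|\varphi_u^i-\omega\varphi_{u'}^i|+|\varphi_u^i+\omega\varphi_{u'}^i|.
\end{aligned}$$

Each inequality involves only the variables of one factor, and each term involves at most $s$ variables. At a feasible point we may therefore take expectations and combine them:

$$\mathbb E|\varphi_u^i|+\mathbb E|\varphi_{u'}^i|\le\mathbb E\Delta_{uv}^i+\mathbb E\Delta_{vu'}^i+\mathbb E\Delta_{uv'}^i+\mathbb E\Delta_{v'u'}^i. \tag{18}$$

Sum (18) over all patterns and their frustrated squares. Since $\sum_i|\varphi_u^i|=1$, the left sides add up to $N|Q|/2=|\mathcal E|/2$. By (14), the right sides add up to $2|\mathcal E|$ times the energy. Hence $P(\theta)\ge1/4$.

*Local covariance matrices.* We use correlations that decay with distance and are then truncated, in the spirit of the local solutions of [15]. Let $p=(3/4)^{1/4}$. Since $p^{14}<e^{-1}$ and $1-p>1/15$,

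$$sp^R\le1/15<1-p. \tag{19}$$

Call distinct $u,v\in Q$ *close* if their Hamming distance satisfies $\operatorname{dist}(u,v)\le R$. For each unordered close pair fix a shortest path, and let $\omega_i(u,v)$ be the product of the signs (15) along it. Define

$$M_i(u,v)=\begin{cases}1&u=v,\\ \omega_i(u,v)\,p^{1+\operatorname{dist}(u,v)}&u,v\text{ close},\\0&\text{otherwise}.\end{cases}$$

For $b\in\mathcal F$, let $D(b)$ be the set of cube coordinates in which some close pair in $b\cap Q$ differs. The graph of close pairs on $b\cap Q$ has a spanning forest with at most $s$ edges. Every coordinate in $D(b)$ changes across one of these edges, so $|D(b)|\le sR$.

Call $i$ *bad* for $b$ if $D(b)$ contains both $\alpha_{l+i}$ and $\beta_l$ for some $l$, and *good* otherwise. Each pair of an $\alpha$-coordinate and a $\beta$-coordinate accounts for one pattern. Hence at most $s^2R^2/4$ patterns are bad for $b$. A pattern that is good for $b$ is good for all subsets of $b$.

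We claim that $M_i$ is positive semidefinite on $b\cap Q$ if $i$ is good for $b$. Put

$$g(\alpha,\beta)=\prod_{l:\ \text{coordinate }\beta_l\text{ lies in }D(b)}(-1)^{\alpha_{l+i}\beta_l}.$$

Flipping a coordinate $\beta_l$ in $D(b)$ multiplies $g$ by $(-1)^{\alpha_{l+i}}$. Flipping an $\alpha$-coordinate in $D(b)$ leaves $g$ unchanged, because $i$ is good. A shortest path between close vertices of $b$ uses only coordinates in $D(b)$. Therefore $\omega_i(u,v)=g(u)g(v)$ for all close pairs in $b$.

After its rows and columns are multiplied by $g$, the restriction of $M_i$ to $b\cap Q$ becomes

$$(1-p)\,\mathrm{Id}+p\,\big[p^{\operatorname{dist}(u,v)}\big]_{u,v}-Z.$$

Here $Z$ is symmetric, has zero diagonal, and has entries in $[0,p^R]$. Its spectral norm is at most $sp^R<1-p$ by (19). The matrix in brackets is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&p\\p&1\end{smallmatrix}\right)$, and is thus positive semidefinite. The claim follows.

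*The almost feasible point.* Note that $\mathcal A\subseteq\mathcal F$. To define $\mu_b$, draw a pattern $i$. If $i$ is good for $b$, let the payloads be the signs of a centered Gaussian vector whose covariance is $M_i$ restricted to $b\cap Q$. Otherwise set all payloads to $+1$.

Let $a\subseteq b$. Given a pattern that is good for $b$, the laws $L_{ab}\mu_b$ and $\mu_a$ coincide. Consequently

$$\rho(\mu)\le2\cdot\frac{s^2R^2}{4N}.$$

For $b=C\cup\{u,v\}$ with $uv\in\mathcal E$, the set $D(b)$ has one element, so all patterns are good. The two Gaussians have correlation $\omega_i(uv)\sqrt3/2$. The test therefore fails with probability $\arccos(\sqrt3/2)/\pi=1/6$. This proves (6). The bound on $\kappa$ follows from (4) and $N\ge K^{s-1}/3$. ∎

**Derivation of Remark 2.** Let each of the $k=s+1$ players have the variables of the hypercube model as questions. A group of players answers according to $\mu_b$, where $b$ is the set of their distinct questions. Equal questions receive equal answers. This point satisfies the residual bound in (6).

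For an edge $uv$ with $u$ even, consider the factor in which players $1,2,3$ are asked $u,v,u$ and the remaining players are asked the core variables. It charges $1/(2|\mathcal E|)$ for a failure of the edge test between players $1,2$, and the same for a failure between players $3,2$. Then $\|\theta\|=1$, and our point has energy $1/6$.

At a feasible point, (18) holds with $u$ assigned to player 1, $u'$ to player 3, and $v,v'$ to player 2. It also holds with players 1 and 3 exchanged. Summing both versions as before gives energy at least $1/4$. The matching upper bound on $\kappa$ is (12). ∎

**Proof of Theorem 2.** *Energy of feasible points.* Fix a pattern $i$ and a name $h$. Let $v_j$ be the unique variable in $V_j$ with $h_i(v_j)=h$. Put

$$\varphi_j=\xi_{v_j}\mathbf 1[I_{v_j}=i],\qquad\psi_w=\chi_h(y_w)\mathbf 1[I_w=i].$$

In the central factor of $v_0,v_1,v_2$ and in the side factors adjoining it, respectively, we have

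$$2|\varphi_0|\le\sum_{j\in\mathbb Z_3}|\varphi_j+\varphi_{j+1}|,\qquad|\varphi_j+\varphi_{j+1}|\le|\varphi_j-\psi_w|+|\varphi_{j+1}+\psi_w|\quad(w\in W_j).$$

Each term involves at most $s$ variables. Taking expectations at a feasible point and averaging over $w$ gives

$$2\,\mathbb E|\varphi_0|\le\frac1n\sum_{j\in\mathbb Z_3}\sum_{w\in W_j}\big(\mathbb E|\varphi_j-\psi_w|+\mathbb E|\varphi_{j+1}+\psi_w|\big).$$

Now sum over $i$ and $h$. The left sides add up to $2n$. By (14), the right sides add up to $2/n$ times the sum of the failure probabilities of all $6n^2$ tests. That sum is thus at least $n^2$, and $P(\theta)\ge1/6$.

*The almost feasible point.* In a side factor $C\cup\{u,v,w\}$, draw a pattern $i$ and an independent uniform seed $y_w$. With probability $4/5$, set $\xi_u,\xi_v$ by (17). Otherwise choose them independently and uniformly. Each test fails with probability $1/10$, so the energy is $1/10$.

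Given $i$, the law of $(\xi_u,y_w)$ does not depend on $v$, and the law of $(\xi_v,y_w)$ does not depend on $u$. The two signs are unbiased and have correlation $-\frac45r_i(u,v)$, where

$$r_i(u,v)=\langle\chi_{h_i(u)},\chi_{h_i(v)}\rangle/m.$$

Their joint law therefore does not depend on $w$. It follows that all side factors agree on their overlaps.

In a central factor, draw a pattern $i$. If the three names are not all equal, give the signs the density

$$1-\frac45\sum_{j\in\mathbb Z_3}r_i(v_j,v_{j+1})\,\xi_{v_j}\xi_{v_{j+1}} \tag{20}$$

with respect to the uniform distribution. At most one pair of names coincides, so (16) yields $\sum_j|r_i(v_j,v_{j+1})|\le1+\frac18+\frac18=\frac54$. Thus (20) is nonnegative, and its pair marginals are those of the side factors.

Exactly one of the $n^2$ patterns makes all three names equal. For this pattern we use independent uniform signs. Each conditional pair marginal then differs from that of the side factors by $4/5$ in the $\ell_1$-norm.

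Finally, let $a\in\mathcal A$. If $a$ contains three non-core variables, it lies in only one factor, and we take $\mu_a$ from that factor. Otherwise it lies in a side factor, and we take $\mu_a$ from there. Only the exceptional pattern of a central factor contributes to (2), so $\rho(\mu)\le4/(5n^2)$. This proves (7), and (4) gives $\kappa\ge\frac1{15}\cdot\frac{5n^2}4=\frac{n^2}{12}$.

For $s=2$, a variable in $V_j$ lies in $3n^2$ factors, and a variable in $W_j$ lies in $n^2$ factors. ∎

**Proof of Theorem 3.** *Size of the correction.* Put $\rho_b=\sum_{a}\|L_{ab}\mu_b-\mu_a\|_1\le2^k\rho(\mu)$, where $a$ ranges over the subsets of $b$ of size at most $s$. The mass $\varepsilon_b$ removed in (8) satisfies

$$\varepsilon_b\le\sum_a\|(L_{ab}\mu_b-\mu_a)^+\|_1=\rho_b/2.$$

Each $\delta_c$ is nonnegative and has mass $\varepsilon_b$. There are at most $3^k$ pairs $a\subseteq c\subseteq b$, whence

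$$\eta_b:=\|\sigma_b-\mu_b\|_1\le(1+3^k)\varepsilon_b\le3^k\rho_b\le6^k\rho(\mu). \tag{21}$$

*Consistency.* Suppose first that $e$ in (9) is the unit mass on a new state $\bot$. For $c\subseteq b$ with $|c|\le s$, the marginal of $\sigma_b$ on $c$, restricted to configurations without $\bot$, equals

$$L_{cb}z_b+\sum_{a\supseteq c}L_{ca}g_a=L_{cb}z_b+\sum_{c'\supseteq c}L_{cc'}\delta_{c'}\sum_{c\subseteq a\subseteq c'}(-1)^{|c'\setminus a|}=L_{cb}z_b+\delta_c=\mu_c.$$

In particular, $\sigma_b$ has total mass one. Since $\mathbf 1[x_v=\bot]=1-\sum_{l\in\mathcal X}\mathbf 1[x_v=l]$, these restricted marginals for all $c\subseteq a$ determine the whole marginal on $a\in\mathcal A$. This marginal is therefore the same for all factors containing $a$. Identifying $\bot$ with state $1$ preserves this property and gives (9).

As $\sigma_b-\mu_b$ has total mass zero and $\mu_b\ge0$, the negative part of $\sigma_b$ has mass at most $\eta_b/2$.

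*Mixing.* For $|a|=s$ we have $g_a=\delta_a\ge0$. Hence $\sigma_b(x)<0$ is possible only if at most $s-1$ coordinates of $x$ differ from $1$. For such $x$,

$$\lambda\pi^{\otimes b}(x)\ge\lambda\,2^{-k}K^{-(s-1)}=\tfrac12\,6^k\rho(\mu)\ge\eta_b/2.$$

So (10) is nonnegative. It is consistent because both $\sigma$ and the product distribution are. Moreover,

$$\|\mu_b'-\mu_b\|_1\le\eta_b+2\lambda\le2\cdot12^kK^{s-1}\rho(\mu).$$

*Resampling.* Consider the step at $b$. For $b'$ disjoint from $b$, formula (11) is the identity, so we may regard it as applied to all factors. If $\sigma_a$ is the common marginal on $a\in\mathcal A$ before the step, then every factor containing $a$ has afterwards the marginal

$$\frac{\sigma_a+(L_{a\cap b,\,b}\,\gamma)\otimes(L_{a\setminus b,\,a}\,\sigma_a)}{1+\|\gamma\|_1}.$$

Consistency is thus preserved.

For fixed $\gamma\ne0$, the update acts on $\sigma_{b'}$ by the matrix $T=(\mathrm{Id}+\|\gamma\|_1S)/(1+\|\gamma\|_1)$. Here the stochastic matrix $S$ redraws the variables in $b\cap b'$ from the marginal of $\gamma/\|\gamma\|_1$. Since $T$ is stochastic, it preserves total mass, and it increases neither $\ell_1$-norms nor the mass of negative parts. In particular, $\|\gamma\|_1\le\eta_b/2$ when $b$ is visited.

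The step turns $\sigma_b$ into $(\sigma_b+\gamma)/(1+\|\gamma\|_1)\ge0$, and later steps keep it nonnegative. The final point is therefore feasible.

For a factor $b'$ meeting $b$, the step gives

$$\|T\sigma_{b'}-\mu_{b'}\|_1\le\|T(\sigma_{b'}-\mu_{b'})\|_1+\|T\mu_{b'}-\mu_{b'}\|_1\le\|\sigma_{b'}-\mu_{b'}\|_1+\eta_b.$$

After all steps,

$$\|\mu_{b'}'-\mu_{b'}\|_1\le\eta_{b'}+\sum_{b:\ b\cap b'\ne\emptyset}\eta_b.$$

Every factor meets at most $kd$ factors. Taking the maximum or the sum over $b'$ and using (21) yields (12) and (13), respectively. ∎
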